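# Minimax rates over Sobolev classes for circular regression with errors in variables and independent response noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise estimation of a circular regression function from a circular covariate observed with error, over Sobolev classes of regularity $\beta>1/2$. The covariate, the measurement error and the response noise are independent, and both noise laws are known. If the measurement error is supersmooth of order $a$, the response noise is ordinary smooth and $\beta\ge1$, the minimax squared risk has exact order
$$(\log n)^{-(2\beta-1)/a-\min(1,1/a)}.$$
This beats the usual pointwise deconvolution rate $(\log n)^{-(2\beta-1)/a}$, and it is attained adaptively and in supremum norm. If instead $\beta<1$ or the response noise is supersmooth, the exponent falls back to $(2\beta-1)/a$. Our lower bounds show that the Sobolev rates stated by Nguyen and Pham Ngoc cannot in general hold uniformly over the class, for any estimator.

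## 1 Introduction

Let $(Z_1,\Theta_1),\dots,(Z_n,\Theta_n)$ be independent copies of a pair of angles
$$\Theta=m(X)+\zeta\pmod{2\pi},\qquad Z=X+\varepsilon\pmod{2\pi},\tag{1}$$
where $X,\varepsilon,\zeta$ are independent and unobserved, and the laws of $\varepsilon$ and $\zeta$ are known. We ask how well $m(x)$ can be estimated under a Sobolev condition of order $\beta$.

On the line, the benchmark rates for regression with errors in variables are those of Fan and Truong [6]; see also [3] and [11]. They coincide with the rates of density deconvolution. Over Sobolev classes, pointwise deconvolution loses half a derivative: the squared risk is of order $n^{-(2\beta-1)/(2\beta+2\nu)}$ for an ordinary smooth error of order $\nu$, and $(\log n)^{-(2\beta-1)/a}$ for a supersmooth error of order $a$ (see [9] and [2, Table 2]). Independence of the response noise has been used to identify the model when the noise laws are unknown ([15], [7]). To our knowledge, its effect on these Sobolev rates has not been studied.

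Circular responses with errors in variables were considered by Di Marzio, Fensore and Taylor [5]. Nguyen and Pham Ngoc [12] built adaptive projection estimators, which use neither the law of $\zeta$ nor its independence from $X$. Their Theorem 3.4 states the pointwise Sobolev rates
$$(\log n/n)^{2\beta/(2\beta+2\nu+1)}\qquad\text{and}\qquad(\log n)^{-2\beta/a}.\tag{2}$$
These rest on a bias bound $L^{-\beta}$ at level $L$, whereas the Cauchy–Schwarz step in their proof gives $L^{1/2-\beta}$. One might expect the true rates to follow by replacing $\beta$ with $\beta-1/2$. In model (1) this is not always so. We obtain the following orders for the minimax risk.

| Error $\varepsilon$ | Response noise $\zeta$ | Regularity | Minimax risk |
|---|---|---|---|
| supersmooth | ordinary smooth | $\beta\ge1$ | $(\log n)^{-(2\beta-1)/a-\min(1,1/a)}$ |
| supersmooth | any | $1/2<\beta<1$ | $(\log n)^{-(2\beta-1)/a+o(1)}$ |
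| supersmooth | supersmooth | $\beta>1/2$ | $(\log n)^{-(2\beta-1)/a+o(1)}$ |
| ordinary smooth, $\nu>1/2$ | positive Lipschitz density | $\beta>1/2$ | $n^{-(2\beta-1)/(2\beta+2\nu)}$ |

The first line is the main result. For $a\ge1$, which covers wrapped normal and wrapped Cauchy errors, the lost half derivative is recovered entirely. The second rate in (2) is then the minimax rate, but we reach it with a different estimator. In every other case of the table, no estimator attains (2). The first two lines also show that the minimax exponent jumps at $\beta=1$.

The gain comes from level sets. When $\beta\ge1$, a Sobolev function crosses most levels only a few times, and a few points can be located from a few Fourier coefficients. Several ingredients are borrowed:

- Counting crossings by integrating over levels goes back to Banach [1], and its combination with polynomial approximation to Yomdin [18].
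- Polynomials vanishing on a finite support are the basis of Prony's method.
- Marx et al. [10] recover a function from the moments of a measure on its graph, with $\mathbb L^1$ rates. Singular deconvolution is studied in [8].
- Selecting the simplest function in a confidence region follows [4].
- Moment matching is a standard device for lower bounds; see for instance [17].

Section 2 sets out the framework. Section 3 states the lower bounds, and Section 4 presents the estimator and the resulting minimax rates. The proofs are in Section 5.

*Notations.* We identify $\mathbb S^1$ with $\mathbb R/2\pi\mathbb Z$. The arc distance is $d$, and $d_c(\theta,\theta')=1-\cos(\theta-\theta')$. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$, and $u\approx v$ if also $v\lesssim u$. Thus $d_c\approx d^2$. We set $j_+=\max(j,0)$. Fourier coefficients and transforms are $f^\star(l)=\int f(x)e^{\mathrm ilx}dx$, and
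$$\|f\|_{W_\beta}^2=\sum_{l\in\mathbb Z}|f^\star(l)|^2(1+l^2)^\beta.$$
We write $f_\zeta^\star(k)=\mathbb Ee^{\mathrm ik\zeta}$ even if $\zeta$ has no density. A continuous map $m:\mathbb S^1\to\mathbb S^1$ is identified with a lift $\mathbb R\to\mathbb R$, so $m'$ is a real periodic function.

## 2 Regression with an independent circular noise

### 2.1 Model

Throughout, (1) holds, $\varepsilon$ has a density $f_\varepsilon$, and $\varrho:=\mathbb Ee^{\mathrm i\zeta}$ is real and positive. Then $m(x)$ is the mean direction of $\Theta$ given $X=x$. If $f$ is the density of $X$, the functions estimated in [12] are $p_1=\varrho f\sin m$ and $p_2=\varrho f\cos m$. We put $p=p_2+\mathrm ip_1$.

### 2.2 Assumptions

Fix $\beta>1/2$, $S\ge1$ and $0<\delta_X<1/(2\pi)$. We use the class of [12], with a common regularity for both components:
$$\mathcal C_\beta=\big\{(m,f)\text{ continuous}:\ f\ge\delta_X,\ \|p_1\|_{W_\beta}\le S,\ \|p_2\|_{W_\beta}\le S\big\}.$$
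The minimax risk
$$\mathcal R_n(\beta)=\inf_{\widehat m}\sup_{(m,f)\in\mathcal C_\beta}\mathbb E\big[d_c(\widehat m(x),m(x))\big]$$
does not depend on $x$, by rotation invariance.

**Definition 2.1.** A noise with Fourier coefficients $g^\star$ is *ordinary smooth* (OS) of order $\nu\ge0$ if $|g^\star(l)|\approx(1+|l|)^{-\nu}$. It is *supersmooth* (SS) of order $a>0$ if, for some $b,b'>0$,
$$e^{-b|l|^a}\lesssim|g^\star(l)|\lesssim e^{-b'|l|^a}.$$

This includes both types of noise in [12].

For $\beta>1/2$, the space $W_\beta$ is an algebra, it multiplies $W_s$ for $0\le s\le\beta$, and composition with a smooth function preserves its bounded sets [14, Chapters 4 and 5]. We use two consequences.

**(F1)** If $\beta\ge1$, then $\|m'\|_{W_{\beta-1}}$ is bounded on $\mathcal C_\beta$. Indeed, $e^{\mathrm im}=p/|p|$ with $|p|\ge\varrho\delta_X$, and $m'=-\mathrm ie^{-\mathrm im}(e^{\mathrm im})'$.

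**(F2)** If $u$ and $g$ are real with small enough $W_\beta$ norms, then $\big(\pi/4+u,\ (1+g)/\int(1+g)\big)\in\mathcal C_\beta$.

All our lower bounds use pairs of the form (F2). For them $\varrho\sin m$ and $\varrho\cos m$ exceed $\varrho/2$, so the factor $\delta^{-2}$ in the risk bounds of [12] stays bounded.

### 2.3 Projection estimators

At a fixed level $L$, the estimator of [12] is the argument of
$$\widehat p_L(x)=\frac1{2\pi n}\sum_{j=1}^n\sum_{|l|\le L}\frac{e^{\mathrm i\Theta_j}e^{\mathrm il(Z_j-x)}}{f_\varepsilon^\star(l)}.$$
It yields the classical bounds below.

**Proposition 2.2.** *If $\varepsilon$ is OS of order $\nu$, then $\mathcal R_n(\beta)\lesssim n^{-(2\beta-1)/(2\beta+2\nu)}$. If $\varepsilon$ is SS of order $a$, then $\mathcal R_n(\beta)\lesssim(\log n)^{-(2\beta-1)/a}$.*

The proof is in Section 5.1.

**Remark 2.3.** The bias of this estimator does reach the order $L^{1/2-\beta}$. Take $u(x)=cL^{-\beta-1/2}\sum_{L<l\le2L}\cos lx$ with $c$ small, $m=\pi/4+\arctan u$ and $f\propto\sqrt{1+u^2}$. This pair lies in $\mathcal C_\beta$, and $p\propto e^{\mathrm i\pi/4}(1+\mathrm iu)$. Hence $\mathbb E\widehat p_L(0)$ has argument $\pi/4$, while $m(0)-\pi/4\approx L^{1/2-\beta}$.

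## 3 Lower bounds

### 3.1 Uniform design

Set
$$\psi_n^2(\beta,a)=(\log n)^{-(2\beta-1)/a-\min(1,1/a)}.$$

**Theorem 3.1.** *Let $\beta>1/2$. The following bounds hold for large $n$, even if $X$ is known to be uniform.*

1. *If $\varepsilon$ is SS of order $a$, then $\mathcal R_n(\beta)\gtrsim\psi_n^2(\beta,a)$ for every response noise, including $\zeta=0$.*
2. *If $\varepsilon$ is OS of order $\nu>1/2$ and $\zeta$ has a positive Lipschitz density, then $\mathcal R_n(\beta)\gtrsim n^{-(2\beta-1)/(2\beta+2\nu)}$.*

The proof is in Section 5.2.

### 3.2 Low regularity or supersmooth response noise

In two situations the first bound can be raised to the exponent of Proposition 2.2.

**Theorem 3.2.** *Let $\varepsilon$ be SS of order $a$. Assume one of the following:*

*(i) $1/2<\beta<1$;*

*(ii) $\beta>1/2$ and $|f_\zeta^\star(k)|\lesssim\exp(-|k|^{a'})$ for some $a'>0$.*

*Then $\mathcal R_n(\beta)\ge(\log n)^{-(2\beta-1)/a-o(1)}$.*

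The proof is in Section 5.3. Condition (ii) holds for every SS noise and for von Mises noise. So with von Mises response noise, neither rate in (2) is attainable uniformly over $\mathcal C_\beta$. Both theorems remain valid in any larger model, for instance when the law of $\zeta$ is unknown or may depend on $X$.

## 4 Adaptive estimation

In this section $\varepsilon$ is SS of order $a$, and $|f_\zeta^\star(k)|\gtrsim(1+|k|)^{-\gamma}$ for some $\gamma\ge0$. Wrapped Laplace response noise is an example. Put
$$L=\Big\lfloor\Big(\frac{\log n}{8b}\Big)^{1/a}\Big\rfloor,\qquad\eta=n^{-1/(100(1+\gamma))},\qquad J=\lceil\eta^{-5}\rceil.$$

### 4.1 Preliminary estimators

Let $\mu_{m,f}$ be the law of $(X,m(X))$. Its Fourier coefficient $\mu_{m,f}^\star(l,k)=\mathbb Ee^{\mathrm ilX+\mathrm ikm(X)}$ has the unbiased estimator
$$\widehat\mu^\star(l,k)=\frac1n\sum_{j=1}^n\frac{e^{\mathrm ilZ_j+\mathrm ik\Theta_j}}{f_\varepsilon^\star(l)f_\zeta^\star(k)}.$$
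The projection estimator uses only $k=1$. We use all $|k|\le J$, through the norm
$$\|v\|_{(n)}=\sum_{|l|\le L,\,|k|\le J}|v(l,k)|.$$
Let $\mathcal A_n$ be the set of pairs $(m,f)$ such that $m$ is absolutely continuous, $\|m'\|_{\mathbb L^2}\le\log L$, and $f\ge1/L$ is a density. Call such a pair *feasible* if $\|\widehat\mu^\star-\mu_{m,f}^\star\|_{(n)}<\eta^6$.

### 4.2 Selection rule

For a compact interval $I$ and an integer $N\ge1$, define
$$V(m;I,N)=\min\sum_i\Big(\int_{I_i}|m'|-\Big|\int_{I_i}m'\Big|\Big),$$
where the minimum is over partitions of $I$ into at most $N$ intervals $I_i$. This measures how far $m$ is from having $N$ monotone pieces on $I$. Set
$$K=\min(L,\log n),\qquad w=K/L,\qquad r_j=2^jw,\qquad N_j=\Big\lceil\frac{c_1K2^{j_+}}{(1+|j|)^3}\Big\rceil,$$
with $c_1=10^{-5}/(1+\gamma)$. Let $j_0=-\lfloor\frac12\log_2K\rfloor$, and let $j_1$ be the least integer with $r_{j_1}\ge\pi$. Our criterion is
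$$\Lambda(m)=\sup_x\sum_{j=j_0}^{j_1}\frac{V(m;[x-r_j,x+r_j],N_j)}{N_j}.$$

We select a feasible pair $(\widehat m,\widehat f)$ that minimizes $\Lambda$ up to $1/n$, and set $\widehat m=0$ if no pair is feasible. The choice can be made measurable. Indeed, the constraint is open and only finitely many real functionals of $(m,f)$ are involved, so it suffices to search a fixed countable subset of $\mathcal A_n$. The procedure depends on none of $\beta$, $S$, $\delta_X$.

**Theorem 4.1.** *Under the noise assumptions of this section, for $n$ large and every $(m,f)\in\mathcal A_n$, with probability at least $1-n^{-1/5}$,*
$$\sup_xd(\widehat m(x),m(x))\le4\Lambda(m)+e^{-(\log L)^2}.$$

The proof is in Section 5.4. The term $\Lambda(m)$ plays the role of a bias. The next result, proved in Section 5.5, shows that it gains a factor $K^{-1/2}$ over the projection bias.

**Proposition 4.2.** *If $\beta\ge1$, then for $n$ large, $\Lambda(m)\lesssim\|m'\|_{W_{\beta-1}}L^{1/2-\beta}K^{-1/2}$.*

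### 4.3 Rates of convergence for $m$

**Theorem 4.3.** *Let $\varepsilon$ be SS of order $a$, let $|f_\zeta^\star(k)|\gtrsim(1+|k|)^{-\gamma}$, and let $\beta\ge1$. Then, for $n$ large,*
$$\sup_{(m,f)\in\mathcal C_\beta}\mathbb E\Big[\sup_xd_c(\widehat m(x),m(x))\Big]\approx\mathcal R_n(\beta)\approx\psi_n^2(\beta,a).$$

The proof is in Section 5.5. This is the first line of the table. The other lines combine Proposition 2.2 with Theorems 3.1 and 3.2.

**Remark 4.4.** The upper bound uses only a bound on $\|m'\|_{W_{\beta-1}}$ and a lower bound on $f$, so the design density need not be smooth. The estimator serves to identify the rate. We make no claim about its computation or its behaviour at moderate $n$, and we do not know whether the gain persists when the law of $\zeta$ is unknown.

## 5 Proofs

Throughout, $n$ is large. Auxiliary symbols are local to each subsection unless stated otherwise.

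### 5.1 Proof of Proposition 2.2

By Cauchy–Schwarz, $|\mathbb E\widehat p_L(x)-p(x)|\le\sum_{|l|>L}|p^\star(l)|\lesssim L^{1/2-\beta}$. The density of $Z$ is bounded on $\mathcal C_\beta$, so Parseval's identity gives $\operatorname{Var}\widehat p_L(x)\lesssim n^{-1}\sum_{|l|\le L}|f_\varepsilon^\star(l)|^{-2}$. Moreover, $d_c(\arg z,\arg p)\le2|z-p|^2/|p|^2$ and $|p|\ge\varrho\delta_X$. Take $L\approx n^{1/(2\beta+2\nu)}$ in the OS case, and $L$ as in Section 4 in the SS case. ∎

### 5.2 Proof of Theorem 3.1

We use the two-point method [16, Theorem 2.2] in the following form. Suppose two elements of $\mathcal C_\beta$ give laws of $(Z,\Theta)$ whose total variation distance is $o(1/n)$, or whose $\chi^2$ divergence is $O(1/n)$. Then $\mathcal R_n(\beta)\gtrsim d(m_0(0),m_1(0))^2$.

For an integer $K\ge1$, let $\Pi(t)=\prod_{|j|\le K}(t-j)$. By Newton's identities, the roots $z_j$ of $\Pi-v$ satisfy, for every constant $v$,
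$$\sum_{|j|\le K}z_j^k=\sum_{|j|\le K}j^k,\qquad0\le k\le2K.\tag{3}$$

**Lemma 5.1.** *For $v=\Pi(1/4)$, the roots are real and can be labelled so that $|z_j-j|\le1/4$ and $z_0=1/4$.*

*Proof.* For noninteger $t\ge-1/2$, we have $|\Pi(t+1)/\Pi(t)|=|t+K+1|/|t-K|\ge1$. As $\Pi$ is odd, it follows that $|\Pi(j\pm1/4)|\ge|v|$ for all $j$. For $|j|\le K$ these two values have opposite signs, so $[j-1/4,j+1/4]$ contains a root. This accounts for all $2K+1$ roots, and $1/4$ is one of them. ∎

**The hypotheses.** Fix a smooth $\varphi$ supported in $(-1/4,1/4)$ with $\varphi(0)=1$. Let $\mathcal Y_0,\mathcal Y_1\subset\mathbb S^1$ be two sets of $N$ points, each $h/2$-separated, with $0\in\mathcal Y_0$ and $d(0,\mathcal Y_1)\ge h/4$. Take $f$ uniform and
$$m_i(x)=\frac\pi4+\sigma\sum_{y\in\mathcal Y_i}\varphi\Big(\frac{x-y}h\Big),\qquad\sigma=c\,h^{\beta-1/2}N^{-1/2}.$$
The bumps in each sum have disjoint supports. Hence $\|m_i-\pi/4\|_{W_k}^2\lesssim\sigma^2Nh^{1-2k}$ for integer $k$, and for $k=\beta$ by interpolation. For small $c$, both pairs lie in $\mathcal C_\beta$ by (F2). Also $m_0(0)-m_1(0)=\sigma$.

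Put $\Delta(l)=\sum_{y\in\mathcal Y_0}e^{\mathrm ily}-\sum_{y\in\mathcal Y_1}e^{\mathrm ily}$. For the choice
$$\mathcal Y_0=\{hj:|j|\le K\},\qquad\mathcal Y_1=\{hz_j:|j|\le K\},\qquad N=2K+1,\tag{4}$$
which is admissible by Lemma 5.1 when $Kh\to0$, identity (3) and Taylor's formula give
$$|\Delta(l)|\le2N\min(1,e|l|h)^N.\tag{5}$$

**Supersmooth error.** Choose an integer $L\approx(\log n)^{1/a}$ such that
$$\sum_{|l|>L}|f_\varepsilon^\star(l)|\le n^{-3}.\tag{6}$$
Adding a bump at $y$ changes the law of $(X,m(X))$ by the translate by $(y,0)$ of a fixed signed measure of norm at most $1$. The total variation distance between the two laws of $(Z,\Theta)$ is therefore at most
$$\Big\|\sum_{y\in\mathcal Y_0}f_\varepsilon(\cdot-y)-\sum_{y\in\mathcal Y_1}f_\varepsilon(\cdot-y)\Big\|_{\mathbb L^1}\le\sum_{|l|\le L}|\Delta(l)|+2Nn^{-3}.$$

If $a\ge1$, take $N=L+1$, $h=2\pi/N$, $\mathcal Y_0=h\mathbb Z$ and $\mathcal Y_1=\mathcal Y_0+h/2$. Then $\Delta(l)=0$ for $|l|\le L$, and $\sigma^2\approx L^{-2\beta}$.

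If $a<1$, use (4) with $K=\lceil2\log n\rceil$ and $h=1/(e^2L)$. Then $Kh\to0$, and (5) gives $|\Delta(l)|\le2Nn^{-4}$ for $|l|\le L$. Here $\sigma^2\approx L^{1-2\beta}/\log n$.

In both cases the distance is $o(1/n)$ and $\sigma^2\approx\psi_n^2(\beta,a)$.

**Ordinary smooth error.** Use (4) with a fixed $K\ge\nu$. Both densities of $(Z,\Theta)$ are at least $\min f_\zeta/(2\pi)$. The $l$-th Fourier coefficient in $z$ of their difference is
$$\frac{f_\varepsilon^\star(l)\Delta(l)}{2\pi}\int e^{\mathrm ilx}\big[f_\zeta(\theta-\tfrac\pi4-\sigma\varphi(x/h))-f_\zeta(\theta-\tfrac\pi4)\big]dx,$$
and the integral is $O(\sigma h)$. By Parseval's identity and (5),
$$\chi^2\lesssim\sigma^2h^2\sum_l(1+|l|)^{-2\nu}\min(1,|l|h)^{2\nu}\lesssim\sigma^2h^{2\nu+1}\approx h^{2\beta+2\nu}.$$
Taking $h=n^{-1/(2\beta+2\nu)}$ completes the proof. ∎

### 5.3 Proof of Theorem 3.2

We modify $m$ near $0$, and cancel the effect on the low frequencies by a very small change of the design density elsewhere.

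Fix $\alpha\in(0,1)$. Take $L$ as in (6) and set
$$h=L^{-1-\alpha},\qquad P=\lceil\log n\rceil,\qquad\Omega=P^4.$$
In case (i), let $M=\Omega^{1/(1-\beta)}$. In case (ii), let $M=J+\Omega$, where $J$ is a power of $\log n$ such that $\sum_{|k|>J}|f_\zeta^\star(k)|\le n^{-3}$. Put
$$\tau=M^{-\beta},\qquad\rho=h\tau/(2\Omega).$$
The numbers $M$, $\Omega$ and $1/\rho$ are bounded by fixed powers of $L$. We call a quantity *negligible* if it is $O(n^{-s})$ for every $s$.

With $\epsilon=(\log L)^{-3}$, define the set of centres
$$\mathcal Y=\big\{\pm(\epsilon/L)(1+\epsilon)^j:\ j\ge0,\ (\epsilon/L)(1+\epsilon)^{j+1}\le\pi\big\}.$$
It has $O((\log L)^4)$ points. Their distances on $\mathbb S^1$ to each other and to $0$ are at least $\epsilon^2/L$, which is much larger than $h$. Every $x\in[-\pi,\pi]$ is within $2\epsilon W(x)$ of $\mathcal Y$, where $W(x)=d(x,0)+1/L$.

**Lemma 5.2.** *Let $q$ be a trigonometric polynomial of degree at most $L$. If $|q|\le1$ on the complex discs $|z-c|\le\rho/2$, $c\in\mathcal Y$, then $|q|\le e^2$ on the disc $|z|\le1/L$.*

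*Proof.* Let $A=\sup_{x\in\mathbb R}(\log|q(x)|)_+/W(x)$. The functions $e^{\pm\mathrm iLz}q(z)$ are bounded in the upper and lower half-planes respectively. Apply the Poisson inequality to them, with $W(x+t)\le W(x)+\min(|t|,\pi)$. For $|y|\le s$ and $L^{-2}\le s\le1$, this gives
$$\log|q(x+\mathrm iy)|\le Ls+A\big(W(x)+Cs\log L\big).\tag{7}$$

Fix $x\in[-\pi,\pi]$, let $s=2\epsilon W(x)$, and choose $c\in\mathcal Y$ with $|x-c|\le s$. By (7), on the disc $|z-c|\le2s$,
$$\log|q(z)|\le W(x)\big[4\epsilon L+A(1+C\epsilon\log L)\big].$$
Now apply Hadamard's three circles theorem with radii $\rho/2<s<2s$. It bounds $\log|q(x)|$ by the right-hand side times $1-\log2/\log(4s/\rho)$. This factor is at most $1-c'/\log L$ for a constant $c'>0$. Taking the supremum over $x$,
$$A\le\Big(1-\frac{c'}{\log L}\Big)\Big[4\epsilon L+A\Big(1+\frac C{(\log L)^2}\Big)\Big].$$
Hence $A\lesssim L/(\log L)^2$. Inequality (7) with $s=1/L$ then gives $\log|q|\le2$ on $|z|\le1/L$. ∎

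**Step 1: a reproducing formula.** On real trigonometric polynomials of degree at most $L$, consider the injective map
$$Tq=\big(\rho^kq^{(k)}(c)/k!\big)_{c\in\mathcal Y,\,k\ge0}\in\ell_2.$$
Define $\lambda_{c,k}$ by requiring $T\lambda_{c,k}$ to be the orthogonal projection of the $(c,k)$-th basis vector onto the range of $T$. Then
$$q=\sum_{c,k}\frac{\rho^kq^{(k)}(c)}{k!}\,\lambda_{c,k},\tag{8}$$
and this extends to complex $q$ by linearity. Since $\|T\lambda_{c,k}\|\le1$, we have $|\lambda_{c,k}|\le2$ on all the discs of Lemma 5.2. Hence
$$|\lambda_{c,k}(z)|\le2e^2\qquad\text{for }|z|\le1/L.\tag{9}$$

**Step 2: the modification near $0$.** Call $F$ *Gevrey of size $B$* if $\|F^{(i)}\|_\infty\le BC^{i+1}(i!)^2$ for all $i$, with $C$ independent of $n$. Such bounds are stable under differentiation, products and composition with analytic functions. If $F$ is also supported in $[-1,1]$, then $|F^\star(\xi)|\lesssim Be^{-c'\sqrt{|\xi|}}$ [13, Chapter 1]. Fix an even Gevrey function $\chi$ supported in $(-1/8,1/8)$, with $\chi(0)=1$.

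Let $K$ be a fixed integer, to be chosen in Step 4. For small $v$, the roots $z_j(v)$ of $\Pi-v$ are analytic in $v$, with $z_j(0)=j$. Fix $v_0>0$ so small that $|z_j(v_0\chi)|\le K+1$ and the functions
$$t_j(y)=y+z_j(v_0\chi(y)),\qquad|j|\le K,$$
satisfy $t_j'\ge1/2$.

Let $\phi$ be smooth and supported in $(-1/2,1/2)$, with $\phi(t)=t$ on $[-1/4,1/4]$. Put $U_0(t)=\sum_{|j|\le K}\phi(t-j)$. Let $U_1$ equal $t_j^{-1}$ on each $[j-1/4,j+1/4]$, $|j|\le K$, and equal $U_0$ elsewhere. Both functions are smooth. We have $U_0(0)=0$, while $U_1(0)\ne0$ because $t_0(0)\ne0$.

For bounded measurable $\Gamma$, a change of variables gives
$$\int q(ht)\big[\Gamma(U_1(t))-\Gamma(U_0(t))\big]dt=\int\Gamma(y)D_y(q)\,dy,\tag{10}$$
where
$$D_y(q)=\sum_{|j|\le K}\big[t_j'(y)\,q(ht_j(y))-q(h(y+j))\big].$$
This vanishes for $y$ outside the support of $\chi$. By (3), $\sum_jt_j(y)^k=\sum_j(y+j)^k$ for $k\le2K$. Differentiating in $y$ shows that $D_y$ annihilates algebraic polynomials of degree less than $2K$.

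For $q$ trigonometric of degree at most $L$, apply (8) to $q(\cdot+hy)$. We obtain
$$D_y(q)=\sum_{c,k}G_{c,k}(y)\frac{\rho^kq^{(k)}(c+hy)}{k!},\tag{11}$$
with
$$G_{c,k}(y)=D_y\big(\lambda_{c,k}(\cdot-hy)\big)=\sum_j\big[t_j'(y)\lambda_{c,k}\big(hz_j(v_0\chi(y))\big)-\lambda_{c,k}(hj)\big].$$
Here we may subtract from $\lambda_{c,k}$ its Taylor polynomial of degree $2K-1$ at $0$. By (9), the remainder is $O((Lh)^{2K})$ on $|z|\le(K+2)h$. So $G_{c,k}$ is Gevrey of size $L^{-2K\alpha}$, uniformly in $c$ and $k$, and is supported in $(-1/8,1/8)$.

**Step 3: the regression functions.** Let $\omega$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Set
$$U(t)=\phi(t)+\tau\omega(t)\sum_{j\in\mathbb Z}\phi(Mt-j),$$
$$u_i(x)=U_i(x/h)+\sum_{c\in\mathcal Y}U\Big(\frac{x-c}h\Big),\qquad m_i=\frac\pi4+\sigma u_i,\qquad\sigma=\frac{h^{\beta-1/2}}{(\log L)^3}.$$
For integer $k$, the terms of $u_i$ containing $\tau$ have total squared $W_k$ norm $O(|\mathcal Y|h^{1-2k}\tau^2M^{2k})$. The other terms contribute $O(|\mathcal Y|h^{1-2k})$. Interpolating each part and using $\tau M^\beta=1$, we get $\|\sigma u_i\|_{W_\beta}\to0$.

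**Step 4: the design density.** Let $\kappa(s)=\chi(s)\sin(\Omega s)/(\pi s)$, so that $\kappa^\star(\xi)=\frac1{2\pi}\int_{\xi-\Omega}^{\xi+\Omega}\chi^\star$. Then $\kappa^\star$ is bounded, $\kappa^\star-1$ is negligible on $[-1,1]$, and $|\kappa^\star(\xi)|\lesssim e^{-c'\sqrt{|\xi|}}$ for $|\xi|\ge2\Omega$.

For $k\le P$, put $\kappa_k=(2\Omega)^{-k}\kappa^{(k)}$, so that
$$\kappa_k^\star(\xi)=\Big(\frac{-\mathrm i\xi}{2\Omega}\Big)^k\kappa^\star(\xi).$$
Uniformly on $|\xi|\ge2\Omega$, we have $P\log|\xi|=o(\sqrt{|\xi|})$. Hence the $\kappa_k^\star$ are uniformly bounded and obey the same decay estimate, with a smaller $c'$. In particular $\|\kappa_k^{(i)}\|_\infty\lesssim\Omega^{i+1}$ for each fixed $i$.

For $c\in\mathcal Y$ and $|t|\le1/2$, define
$$g(c+ht)=\sum_{k\le P}\frac1{k!}\sum_{j\in\mathbb Z}G_{c,k}\big(t+\tau(Mt-j)\big)\,\kappa_k(Mt-j),$$
and let $g=0$ elsewhere. On the support of the $j$-th term we have $|Mt-j|<1/8$ and $|t|<1/4$, and therefore
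$$U(t)=t+\tau(Mt-j).\tag{12}$$
The function $g$ is real and smooth, with $\|g^{(i)}\|_\infty\lesssim L^{-2K\alpha}\Omega^{i+1}(M/h)^i$. Since $\Omega$, $M$ and $h$ do not depend on $K$, we can fix $K$ so large that $\|g\|_{W_\beta}\to0$.

Let $f_0\propto1+g$ and let $f_1$ be uniform. By (F2), both $(m_0,f_0)$ and $(m_1,f_1)$ lie in $\mathcal C_\beta$.

**Step 5: cancellation.** We claim that
$$\int e^{\mathrm ilx}\big[\Gamma(u_1(x))-\Gamma(u_0(x))(1+g(x))\big]dx\quad\text{is negligible,}\tag{13}$$
uniformly over $|l|\le L$ and the following functions $\Gamma$. In case (i), $\Gamma$ is any measurable function bounded by $1$. In case (ii), $\Gamma(y)=e^{\mathrm i\xi y}$ with $|\xi|\le J$.

Fix $c$ and $k\le P$. Put $\Phi_1(y)=G_{c,k}(y)e^{\mathrm ilhy}\Gamma(y)$ and $\Phi_2(s)=\kappa_k(s)e^{-\mathrm ilh\tau s}$. By (12), the contribution of $(c,k)$ to $\int e^{\mathrm ilx}\Gamma(u_0)g\,dx$ is $he^{\mathrm ilc}Q/k!$, where
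$$\begin{aligned}Q&=\sum_j\int\Phi_1\big(t+\tau(Mt-j)\big)\Phi_2(Mt-j)\,dt\\&=\int\Phi_1(y)\,\frac1{1+M\tau}\sum_j\Phi_2\Big(\frac{My-j}{1+M\tau}\Big)dy\\&=\int\Phi_2(s)\,\frac1M\sum_j\Phi_1\Big(\frac{j+(1+M\tau)s}M\Big)ds.\end{aligned}$$

In case (i), apply Poisson summation in the second line. The normalized sum differs from $\int\Phi_2$ by at most $\sum_{j\ne0}|\kappa_k^\star(2\pi j(1+M\tau)-lh\tau)|$. This is negligible because $M\tau=\Omega$.

In case (ii), apply it in the third line. The normalized sum differs from $\int\Phi_1$ by at most $\sum_{j\ne0}|G_{c,k}^\star(2\pi jM+lh+\xi)|$. This is negligible because $M=J+\Omega$.

In both cases, up to negligible terms, $Q=\int\Phi_1\int\Phi_2$ and $\int\Phi_2=\kappa_k^\star(-lh\tau)=(\mathrm il\rho)^k$. We sum over $c$ and $k\le P$, and add the terms $k>P$, which contribute the negligible amount $O(|\mathcal Y|/P!)$. Thus, up to a negligible error,
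$$\int e^{\mathrm ilx}\Gamma(u_0)g\,dx=h\int\Gamma(y)\sum_{c,k}G_{c,k}(y)\frac{(\mathrm il\rho)^k}{k!}e^{\mathrm il(c+hy)}dy.$$
By (11) and (10), the right-hand side is $\int e^{\mathrm ilx}[\Gamma(u_1)-\Gamma(u_0)]dx$. This proves (13). The choice $l=0$, $\Gamma=1$ shows that $\int g$ is negligible, so normalizing $f_0$ has a negligible effect.

**Step 6: conclusion.** For measurable $|F|\le1$, expand
$$\mathbb EF(x+\varepsilon,\theta+\zeta)=\sum_le^{\mathrm ilx}F_l(\theta),\qquad|F_l|\le|f_\varepsilon^\star(l)|.$$
In case (ii), expand further $F_l(\theta)=\sum_kF_{l,k}e^{\mathrm ik\theta}$, where $|F_{l,k}|\le|f_\varepsilon^\star(l)f_\zeta^\star(k)|$. Discarding $|l|>L$, and $|k|>J$ in case (ii), costs $O(n^{-3})$. The remaining terms are covered by (13), with $\theta=\pi/4+\sigma y$.

The two laws of $(Z,\Theta)$ are therefore at total variation distance $O(n^{-3})$, and
$$\mathcal R_n(\beta)\gtrsim\sigma^2U_1(0)^2\approx L^{-(1+\alpha)(2\beta-1)}(\log L)^{-6}.$$
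Since $\alpha$ is arbitrary, the theorem follows. ∎

### 5.4 Proof of Theorem 4.1

We return to the notation of Section 4. We have $\log K\approx\log L$ and $j_1-j_0\lesssim\log L$. For $j_0\le j\le j_1$,
$$\sqrt K\le N_j\le2c_1K2^{j_+}(1+|j|)^{-3}.$$

For $\theta\in\mathbb S^1$, let $E(\theta)=\{x\in[-\pi,\pi]:d(m(x),\theta)\le\eta^2\}$. Form a finite set $Y(\theta)$ by choosing one point of $E(\theta)$ in each cell $[k\eta,(k+1)\eta)$ that meets it. The first lemma says that $Y(\theta)$ is sparse for most levels.

**Lemma 5.3.** *Let $\|m'\|_{\mathbb L^2}\le\log L$. For all $\theta$ outside a set of measure at most $\Lambda(m)+C\eta\log L$,*
$$\#\big(Y(\theta)\cap[-r_j,r_j]\big)\le3N_j,\qquad j_0\le j\le j_1.\tag{14}$$

*Proof.* Fix $j$ and a partition of $[-r_j,r_j]$ attaining $V_j=V(m;[-r_j,r_j],N_j)$. The cells cut each interval $I$ of the partition into pieces. For real $t$, let $e_I(t)$ be the number of pieces $I'\subset I$ with $\operatorname{dist}(t,m(I'))\le\eta^2$, reduced by $1$ if $t$ lies between the values of $m$ at the endpoints of $I$. The intermediate value theorem gives $e_I\ge0$. Moreover,
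$$\int_{\mathbb R}e_I\le\int_I|m'|-\Big|\int_Im'\Big|+2\eta^2\,\#\{\text{pieces of }I\}.$$

Put $e_j(\theta)=\sum_I\sum_{t\in\theta+2\pi\mathbb Z}e_I(t)$. There are $O(1/\eta)$ pieces in total, so $\int_{\mathbb S^1}e_j\le V_j+C\eta$. Distinct points of $Y(\theta)$ lie in distinct pieces. Hence
$$\#\big(Y(\theta)\cap[-r_j,r_j]\big)\le N_j+\frac1{2\pi}\int_{-r_j}^{r_j}|m'|+e_j(\theta)\le2N_j+e_j(\theta),$$
because the integral is $O(\log L)$. So (14) holds whenever $\sum_je_j(\theta)/N_j<1$, and Markov's inequality concludes. ∎

The core of the proof is the following deterministic statement.

**Proposition 5.4.** *Let $(m,f),(\tilde m,\tilde f)\in\mathcal A_n$ satisfy $\|\mu_{m,f}^\star-\mu_{\tilde m,\tilde f}^\star\|_{(n)}\le2\eta^6$. Then*
$$\sup_xd(m(x),\tilde m(x))\le\max\big\{4\Lambda(m),\,4\Lambda(\tilde m),\,e^{-(\log L)^2}\big\}.$$

*Proof.* **A test inequality.** Fix a point $x_1$ and let $\theta=\tilde m(x_1)$. Let $q$ be a real trigonometric polynomial of degree at most $L/8$, with $q(x_1)=1$ and $B=\|q\|_\infty$. We claim that, for every integer $1\le H\le J$ and every $t>0$,
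$$\frac1{2L^2BH}\le\sup_{x:\,d(m(x),\theta)\le t}q(x)^8+B^8\big(e^{-Ht^2/4}+2\eta^6\big),\tag{15}$$
where an empty supremum is $0$.

To see this, consider $F(x,y)=q(x)^8\cos^{2H}((y-\theta)/2)\ge0$. It has degree at most $L$ in $x$ and $J$ in $y$, and its coefficients are bounded by $B^8$. Its integrals under $\mu_{m,f}$ and $\mu_{\tilde m,\tilde f}$ thus differ by at most $2B^8\eta^6$. Since $\cos^{2H}(s/2)\le e^{-Hs^2/4}$ for $|s|\le\pi$, the right-hand side of (15) bounds $\int F\,d\mu_{\tilde m,\tilde f}$ from above.

Now let $|x-x_1|\le1/(LBH)$. Bernstein's inequality $\|q'\|_\infty\le LB/8$ gives $q(x)\ge7/8$. Cauchy–Schwarz gives $d(\tilde m(x),\theta)^2\le(\log L)^2|x-x_1|\le1/H$. So $F(x,\tilde m(x))\ge(7/8)^8(3/4)\ge1/4$. As $\tilde f\ge1/L$, inequality (15) follows.

Suppose now that the proposition fails. After a rotation, $D=d(m(0),\tilde m(0))$ exceeds the stated maximum. Put $r=r_{j_0}/2\approx\sqrt K/L$. We contradict (15) in each of two cases.

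**Case 1: on $[-r,r]$, both functions stay within $D/3$ of their values at $0$.** Take $x_1=0$, $t=D/2$ and $H=\lceil e^{3(\log L)^2}\rceil$. With $s=\lceil\pi/r\rceil$, let
$$q(x)=\Big(\frac{\sin((s+1/2)x)}{(2s+1)\sin(x/2)}\Big)^{\lfloor L/(8s)\rfloor}.$$
Then $B=1$. For $r\le|x|\le\pi$ the fraction is at most $1/2$ in modulus, so $|q(x)|\le e^{-c\sqrt K}$ there. The supremum in (15) involves only such $x$. The right-hand side of (15) is therefore at most
$$e^{-c\sqrt K}+\exp\big(-e^{(\log L)^2}/16\big)+2\eta^6.$$
This is smaller than the left-hand side, which exceeds $e^{-4(\log L)^2}$.

**Case 2: one of the functions moves by more than $D/3$ on $[-r,r]$.** Let $r'\le r$ be the least radius at which one of them has moved by $D/3$. By symmetry, assume it is $\tilde m$. On $[-r',r']$, the function $\tilde m$ covers an arc of length $D/3$, and every point of this arc is at distance at least $D/3$ from $m([-r',r'])$.

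We have $\Lambda(m)+C\eta\log L<D/3$. By Lemma 5.3, the arc contains a level $\theta$ satisfying (14). Choose $|x_1|\le r'$ with $\tilde m(x_1)=\theta$.

For $y\in Y(\theta)$, let $d_y=d(y,x_1)$, and let $j(y)$ be the least $j\ge j_0$ with $|y|\le r_j$. At most $3N_j$ points have $j(y)=j$. Since $d(m(y),m(x_1))\ge D/3-\eta^2\ge D/4$ and $|x_1|\le r_{j_0}/2$,
$$d_y\ge\frac{D^2}{16(\log L)^2}\ \text{ for all }y,\qquad d_y\ge\frac{r_{j(y)}}4\ \text{ if }j(y)>j_0.\tag{16}$$

Define $q=\prod_{y\in Y(\theta)}q_y$, where
$$q_y(x)=\frac{\cos(s_y(x-x_1))-\cos(s_yd_y)}{1-\cos(s_yd_y)},\qquad s_y=\Big\lceil\frac\pi{2\max(d_y,w)}\Big\rceil.$$
If $d_y\ge w$, then $s_yd_y\in[\pi/2,3\pi/2]$, so $\|q_y\|_\infty\le1$. If $d_y<w$, then $\pi d_y/(2w)\le s_yd_y<\pi$, so $\|q_y\|_\infty\le4w^2/d_y^2$. In both cases $q_y(x_1)=1$ and $q_y(y)=0$.

By (16), $s_y\le5/\max(d_y,w)\le20\cdot2^{-j(y)_+}/w$. Hence
$$\deg q\le120\,c_1L\sum_{j\in\mathbb Z}(1+|j|)^{-3}\le L/8.$$
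Only the points with $j(y)\le1$ can have $d_y<w$. Using (16) again,
$$\log B\le\sum_{j_0<j\le1}3N_j\log(64\cdot4^{-j})+CN_{j_0}(\log L)^2\le50\,c_1K,$$
because $N_{j_0}\lesssim K/(\log L)^3$. Since $K\le\log n$, this gives $B\le\eta^{-1/10}$.

Every point of $E(\theta)$ is within $\eta$ of a zero of $q$, so $|q|\le LB\eta$ on $E(\theta)$. Inequality (15) with $t=\eta^2$ and $H=J$ now yields
$$\frac{\eta^{5.1}}{4L^2}\le L^8\eta^{7.2}+\eta^{-0.8}e^{-1/(4\eta)}+2\eta^{5.2}.$$
This is false for large $n$. ∎

We can now prove Theorem 4.1. For $|l|\le L$ and $|k|\le J$, we have $|f_\varepsilon^\star(l)|\gtrsim n^{-1/8}$ and $|f_\zeta^\star(k)|\gtrsim n^{-1/20}$. Also $J\lesssim n^{1/20}$. Therefore
$$\mathbb E\|\widehat\mu^\star-\mu_{m,f}^\star\|_{(n)}\lesssim LJ\,n^{-1/2+1/8+1/20}\lesssim Ln^{-0.275}.$$
As $\eta^6\ge n^{-0.06}$, Markov's inequality shows that the true pair is feasible with probability at least $1-n^{-1/5}$. On that event $\Lambda(\widehat m)\le\Lambda(m)+1/n$, and Proposition 5.4 applies to $(m,f)$ and $(\widehat m,\widehat f)$. Since $4/n\le e^{-(\log L)^2}$, the theorem follows. ∎

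### 5.5 Proofs of Proposition 4.2 and Theorem 4.3

Write $S'=\|m'\|_{W_{\beta-1}}$ and $R=\lceil\beta\rceil$. Let $I$ be an interval of length $2r_j\le4\pi$. Cut it into $\lfloor N_j/R\rfloor$ cells of equal length $h\approx r_j/N_j$. Let $v$ be the Fourier series of $m'$ truncated to $|l|\le1/h$. Since $\beta\ge1$,
$$\|m'-v\|_{\mathbb L^2}\lesssim S'h^{\beta-1},\qquad\|v^{(R)}\|_{\mathbb L^2}\lesssim S'h^{\beta-1-R}.$$

On each cell, let $Q$ be the Taylor polynomial of $v$ of degree $R-1$ at the left endpoint. Then $\|v-Q\|_{\mathbb L^2(\mathrm{cell})}\le h^R\|v^{(R)}\|_{\mathbb L^2(\mathrm{cell})}$. Summing squares gives $\|m'-Q\|_{\mathbb L^2(I)}\lesssim S'h^{\beta-1}$.

Each cell splits into at most $R$ intervals on which $Q$ does not change sign. On such an interval, $\int|m'|-|\int m'|\le2\int|m'-Q|$. By Cauchy–Schwarz,
$$V(m;I,N_j)\lesssim S'r_j^{1/2}(r_j/N_j)^{\beta-1}.$$
Using $\beta-1/2\ge1/2$ for the indices $j<0$, we conclude that
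$$\Lambda(m)\lesssim S'\sum_jr_j^{\beta-1/2}N_j^{-\beta}\lesssim S'w^{\beta-1/2}K^{-\beta}\sum_{j\in\mathbb Z}2^{-|j|/2}(1+|j|)^{3\beta}\lesssim S'L^{1/2-\beta}K^{-1/2}.$$
This proves Proposition 4.2.

By (F1), $S'$ is bounded on $\mathcal C_\beta$, and $\mathcal C_\beta\subset\mathcal A_n$ for large $n$. Theorem 4.1 and Proposition 4.2 then give, uniformly over $\mathcal C_\beta$,
$$\mathbb E\Big[\sup_xd_c(\widehat m(x),m(x))\Big]\lesssim L^{1-2\beta}K^{-1}+e^{-2(\log L)^2}+n^{-1/5}\lesssim\psi_n^2(\beta,a).$$
The matching lower bound is the first part of Theorem 3.1. This proves Theorem 4.3. ∎
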